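# Accelerating Gaussian Diffusions Under a Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real positive-definite matrix with eigenvalues $a_1\le\dots\le a_m$. For every real skew-symmetric $S$, the diffusion $dX=-(I+S)AX\,dt+\sqrt2\,dW$ has equilibrium $N(0,A^{-1})$. We ask how large the operator norm of $S$ must be for the spectral gap to reach a given level $r$. For $a_1<r\le a_{\lceil m/3\rceil}/64$, the least value of $1+\|S\|^2$ is shown to be within absolute constant factors of the Hardy constant

$$\max_k\Bigl(\sum_{j\le k}\frac1{a_j}\Bigr)\Bigl(\sum_{j\ge k}\frac{\min(a_j,r)}{j^2}\Bigr).$$

The lower bound holds for every $r$. For the Dirichlet Laplacian on $\{1,\dots,L\}^d$, we determine the norm needed to keep the gap away from zero as $L\to\infty$. It is of order $\sqrt L$ if $d=1$, and at most an absolute constant if $d\ge3$. If $d=2$ there is a sharp threshold: $(2/\pi+\varepsilon)\log L$ suffices and $(2/\pi-\varepsilon)\log L$ does not. The results concern the asymptotic rate of convergence, and $S$ is not required to be local.

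*AMS 2020 subject classifications.* Primary 60J60; secondary 15A42, 47B35, 65C05.

*Key words and phrases.* Nonreversible diffusion, spectral gap, critical slowing down, Gaussian free field, Hardy inequality, Toeplitz matrix.

## 1. Introduction

A diffusion used for sampling can often be made to converge faster by adding a drift that circulates along the level sets of the target density. A strong circulation, however, makes the equation stiff and hard to simulate. It is therefore natural to ask how much acceleration a circulation of given strength can provide. We study this question for Gaussian targets and linear drifts.

Let $A$ be a real positive-definite $m\times m$ matrix with eigenvalues $a_1\le\dots\le a_m$, and let $U(x)=\frac12\langle Ax,x\rangle$. Hwang, Hwang-Ma and Sheu (1993), whose matrix $D$ is our $-A$, showed that the Ornstein–Uhlenbeck processes with noise $\sqrt2\,dW$ and equilibrium proportional to $e^{-U}$ are exactly

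$$dX(t)=-(I+S)AX(t)\,dt+\sqrt2\,dW(t),\qquad S^T=-S. \tag{1.1}$$

Write $\lambda(M)$ for the smallest real part of an eigenvalue of $M$, and put $\operatorname{gap}(S)=\lambda((I+S)A)$. This number governs the exponential convergence of the mean and the covariance. It is also the spectral gap of the generator [Metafune, Pallara and Priola (2002)]. Hwang, Hwang-Ma and Sheu proved that $\sup_S\operatorname{gap}(S)=\operatorname{tr}A/m$. They observed that this supremum equals $4$ for the Laplacian on an $L\times L$ lattice, for every $L$, which suggests that critical slowing down can be removed. Their proof lets the size of $S$ tend to infinity.

Lelièvre, Nier and Pavliotis (2013) and Wu, Hwang and Chu (2014) constructed matrices $S$ that attain the supremum. The former paper also shows that, for $m=2$, this takes $\|S\|\ge(a_2-a_1)/(2\sqrt{a_1a_2})$, with equality possible. Guillin and Monmarché (2016) and Arnold and Signorello (2022) optimized the noise as well. They bounded the norms of their drifts from above in terms of the dimension and the condition number.

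The closest work is that of Zhu, Marzouk, Spiliopoulos and Zhang (2026). They found the least Frobenius norm of $A^{1/2}SA^{1/2}$ among the $S$ that attain the supremum. Its square is $\sum_j(a_j-\operatorname{tr}A/m)^2$, a quantity that stays bounded as $a_1\to0$.

Here we constrain the operator norm of $S$ itself. The condition $\|S\|\le K$ says that the added drift is everywhere at most $K$ times as long as $\nabla U$. Define

$$\gamma(K)=\max\{\operatorname{gap}(S):S^T=-S,\ \|S\|\le K\},$$

and, for $r>0$,

$$G_k=\sum_{j=1}^k\frac1{a_j},\qquad V_k(r)=\sum_{j=k}^m\frac{\min(a_j,r)}{j^2},\qquad H(r)=\max_{1\le k\le m}G_kV_k(r). \tag{1.2}$$

By the criterion of Muckenhoupt (1972) [see Miclo (1999) for sums], $H(r)$ is within a factor $4$ of the best constant $C$ in the Hardy inequality

$$\sum_k\min(a_k,r)\Bigl(\frac{x_1+\dots+x_k}{k}\Bigr)^2\le C\sum_ka_kx_k^2.$$

In Section 2 we prove that $\operatorname{gap}(S)\ge r$ forces $1+\|S\|^2\ge H(r)/120$. In Section 3 we prove the converse for $a_1<r\le a_{\lceil m/3\rceil}/64$: some $S$ has $\operatorname{gap}(S)\ge r$ and $1+\|S\|^2\le3040H(r)$. No regularity of the spectrum is assumed.

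Section 4 treats the Dirichlet Laplacian on $\{1,\dots,L\}^d$. Its reversible gap is of order $L^{-2}$, and its unconstrained optimum is $2d$. Pairing the eigenvalues $a$ and $4d-a$ and using the formula for $m=2$ reaches the optimum with $\|S\|$ of order $L$. We know of no smaller bound in the literature for a gap of order one. We obtain the following.

| Dimension | Best gap with $\lVert S\rVert\le K$ | Norm needed for a gap of order one |
|---|---|---|
| $d=1$ | of order $\min\{1,(1+K)^4L^{-2}\}$ | of order $\sqrt L$ |
| $d=2$ | $\min\{1,e^{(1\pm\delta)\pi K}L^{-2}\}$, up to constants depending on $\delta$ | $(2/\pi)\log L$ to leading order |
| $d\ge3$ | of order $d$ once $K\ge K_0$ | at most an absolute constant $K_0$ |

In particular, the planar rate $4$ cannot be reached unless $\|S\|\ge(2/\pi-o(1))\log L$.

Hwang, Hwang-Ma and Sheu also considered the Euler scheme for (1.1), and pointed out the need to control the imaginary parts of the eigenvalues. A bound on $\|S\|$ does this. Every eigenvalue $q$ of $(I+S)A$ satisfies $|\operatorname{Im}q|\le K\operatorname{Re}q\le Ka_m$. With the step $\Delta t=1/((1+K^2)a_m)$ we therefore get

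$$|1-q\,\Delta t|^2\le1-\frac{\operatorname{gap}(S)}{(1+K^2)a_m}.$$

So the spectral radius of the scheme can be kept below $1-c/\log^2L$ for $d=2$ and large $L$, and below $1-c$ for $d\ge3$, with $c>0$ independent of $L$.

Two limitations should be kept in mind. Our matrices $S$ are built from the eigenvectors of $A$ and need not be sparse. Also, the gap is an asymptotic rate and may take effect only after a long transient (Remark 2.1). We leave open the cost of attaining $\operatorname{tr}A/m$ exactly, for which we have only the lower bound, and the smallest norm that suffices when $d\ge3$.

## 2. The lower bound

For a square matrix $M$ put $\operatorname{Re}M=(M+M^*)/2$. Its singular values are $s_1(M)\ge s_2(M)\ge\cdots$, continued by zeros. Let $e_1,\dots,e_m$ be real orthonormal eigenvectors of $A$, with $Ae_j=a_je_j$.

The matrix $(I+S)A$ is similar to

$$Q=A^{1/2}(I+S)A^{1/2},$$

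and $\operatorname{Re}Q=A$. In this section $\kappa=1+\|S\|^2$, which equals $\|I+S\|^2$. Hence

$$\langle A^{-1}Qx,Qx\rangle\le\kappa\langle Ax,x\rangle,\qquad x\in\mathbb C^m. \tag{2.1}$$

Substituting $x=Q^{-1}u$ gives

$$A^{-1}\le\kappa\operatorname{Re}Q^{-1}. \tag{2.2}$$

The first lemma is a finite-dimensional form of a classical fact of Livšic and Kreĭn about dissipative Volterra operators. The proof uses their method of perturbation determinants [see Gohberg and Kreĭn (1969)].

**Lemma 2.1.** *Let $\Gamma\ge0$ have rank at most $k$, and let $J$ be Hermitian. Suppose that the eigenvalues $h_1,\dots,h_m$ of $\frac12\Gamma+iJ$ are real and lie in $[0,h_*]$. Then*

$$s_j(J)\ge\frac1\pi\Bigl(\frac{\operatorname{tr}\Gamma}{j+k}-2h_*\Bigr),\qquad j\ge1.$$

**Proof.** Write $\frac12\Gamma=\sum_{l=1}^kv_lv_l^*$ and $Z_l=J-i\sum_{l'\le l}v_{l'}v_{l'}^*$. For $\operatorname{Im}z>0$, the matrix $Z_{l-1}-z$ has negative-definite imaginary part. Therefore

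$$\frac{\det(Z_l-z)}{\det(Z_{l-1}-z)}=1-i\,v_l^*(Z_{l-1}-z)^{-1}v_l$$

has real part at least $1$, and it tends to $1$ as $z\to i\infty$. The eigenvalues of $Z_k$ are $-ih_1,\dots,-ih_m$. Let $\xi_1,\dots,\xi_m$ be those of $Z_0=J$. Multiplying the $k$ ratios and comparing continuous arguments, we obtain

$$\Bigl|\sum_l\arg(z+ih_l)-\sum_l\arg(z-\xi_l)\Bigr|\le\frac{k\pi}2,$$

where all arguments are taken in $(0,\pi)$.

Take $y>0$ different from every $|\xi_l|$. Let $z\to y$ and $z\to-y$, and add the two resulting inequalities. This yields

$$\#\{l:|\xi_l|>y\}+k\ge\frac2\pi\sum_l\arctan\frac{h_l}y.$$

We have $\arctan u\ge\pi u/(\pi+2u)$ for $u\ge0$, because the difference vanishes at $0$ and $\infty$ and first increases, then decreases. Since $2\sum h_l=\operatorname{tr}\Gamma$, the right side is at least $\operatorname{tr}\Gamma/(\pi y+2h_*)$. If $y>s_j(J)$, the left side is less than $j+k$. Now let $y\downarrow s_j(J)$. □

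The next inequality is the source of all our lower bounds on $\|S\|$. Its constant gives the sharp planar threshold in Theorem 4.3.

**Proposition 2.2.** *If $\operatorname{gap}(S)\ge r>0$, then for $1\le k\le m$,*

$$\sum_{j=1}^ma_j\Bigl(\frac{G_k}{j+2k}-\frac\kappa r\Bigr)_+^2\le\frac{\pi^2}4\,\kappa\,G_k. \tag{2.3}$$

**Proof.** Choose an orthonormal basis $u_1,\dots,u_m$ of $\mathbb C^m$ in which $Q$ is upper triangular. Its diagonal entries $q_l$ satisfy $\operatorname{Re}q_l\ge r$. Put

$$\Gamma=\sum_{j\le k}a_j^{-1}e_je_j^*.$$

Let $Y$ be the matrix that is upper triangular in the basis $(u_l)$, has real diagonal and satisfies $Y+Y^*=\Gamma$. Write $Y=\frac12\Gamma+iJ$ with $J$ Hermitian. By (2.2), the diagonal entries of $Y$ satisfy

$$0\le h_l=\tfrac12\langle\Gamma u_l,u_l\rangle\le\frac\kappa2\operatorname{Re}\frac1{q_l}\le\frac\kappa{2r}. \tag{2.4}$$

Since $Q$ and $Y$ are both upper triangular, $\operatorname{Re}\operatorname{tr}(QY^2)=\sum h_l^2\operatorname{Re}q_l\ge0$. With $\zeta_j=\langle QYe_j,e_j\rangle$, it follows that

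$$\sum_{j=1}^m\langle AYe_j,Ye_j\rangle=\operatorname{Re}\operatorname{tr}(QYY^*)\le\operatorname{Re}\operatorname{tr}(QY\Gamma)=\sum_{j\le k}\frac{\operatorname{Re}\zeta_j}{a_j}.$$

By (2.1), $\langle AYe_j,Ye_j\rangle\ge|\zeta_j|^2/(\kappa a_j)$. Using this for $j\le k$ gives

$$\sum_{j>k}\langle AYe_j,Ye_j\rangle\le\sum_{j\le k}\frac1{a_j}\Bigl(\operatorname{Re}\zeta_j-\frac{|\zeta_j|^2}\kappa\Bigr)\le\frac{\kappa G_k}4. \tag{2.5}$$

Let $P$ be the orthogonal projection onto the span of the $e_j$ with $j>k$. Then $YP=iJP$, so the left side of (2.5) equals $\operatorname{tr}(AJPJ)$. The rearrangement inequality for traces and the bound $\operatorname{rank}(J-JP)\le k$ give

$$\operatorname{tr}(AJPJ)\ge\sum_ja_js_j(JP)^2\ge\sum_ja_js_{j+k}(J)^2.$$

Lemma 2.1 and (2.4) complete the proof. □

**Theorem 2.3.** *If $\operatorname{gap}(S)\ge r>0$, then $1+\|S\|^2\ge H(r)/120$.*

**Proof.** Fix $k$ and put $x=rG_k/(2\kappa)$. If $j+2k\le x$, the bracket in (2.3) is at least $G_k/(2(j+2k))$. Hence

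$$G_k\sum_{j+2k\le x}\frac{a_j}{(j+2k)^2}\le\pi^2\kappa.$$

Since $j+2k\ge3$, the remaining indices satisfy

$$G_k\sum_{j+2k>x}\frac r{(j+2k)^2}\le\frac{3rG_k}{2x}=3\kappa.$$

For $j\ge k$ we have $j+2k\le3j$. Thus $G_kV_k(r)\le9(\pi^2+3)\kappa<120\kappa$. □

**Remark 2.1.** Inequality (2.2) also gives

$$\int_0^\infty\|e^{-tQ}\|\,dt\ge\|Q^{-1}\|\ge\frac1{\kappa a_1}.$$

So whenever the gap is much larger than $\kappa a_1$, the exponential decay comes with a large prefactor.

## 3. A matching construction

We proceed in two steps. First we reduce the problem to three matrix inequalities on the slow modes, using the fast modes to absorb the slack. Then we solve these inequalities with a triangular Toeplitz matrix.

We use the theorem of Parrott (1978): if three blocks of a $2\times2$ block matrix are given, the lower right block can be chosen so that the norm of the matrix is the larger of the norms of its first block row and first block column. For real data the block can be taken real, by taking its real part.

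**Lemma 3.1.** *Let $\kappa,\beta>0$ and $0<\varepsilon\le\frac12$. Let $A_0$ be a real symmetric $n\times n$ matrix with eigenvalues $a_1,\dots,a_n$, and let $M$ be a real $n\times n$ matrix with*

$$\operatorname{Re}M\ge A_0,\qquad\operatorname{Re}M^{-1}\ge\kappa^{-1}A_0^{-1},\qquad\operatorname{Re}M^{-1}\ge\beta^{-1}I. \tag{3.1}$$

*Suppose that at least $2n$ eigenvalues of $A$ are $\ge\beta/\varepsilon$. Then there is a real skew-symmetric $S$ with*

$$\operatorname{gap}(S)\ge\min\{\lambda(M),a_{n+1}\},\qquad1+\|S\|^2\le\kappa':=\frac{1+3\varepsilon}{1-\varepsilon}\,\kappa.$$

**Proof.** Put $R=\operatorname{Re}M$. For $y=Mx$ we have $\langle x,y\rangle=\langle Rx,x\rangle$, so the Cauchy–Schwarz inequality gives $\operatorname{Re}M^{-1}\le R^{-1}$. Hence

$$A_0\le R\le\beta I,\qquad A_0^{-1}\le\kappa R^{-1},\qquad\kappa\ge1.$$

Let $E$ be spanned by the first $n$ eigenvectors of $A$, and $F$ by the last $2n$. These two sets are disjoint because $a_n\le\beta$. Let $E'$ be spanned by the remaining eigenvectors.

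*An isometry that compresses $A$ to $R$.* Choose an isometry $O_1:\mathbb R^n\to E$ with $O_1^TAO_1=A_0$. Put $b=a_{m-n}\ge\beta/\varepsilon$. For $1\le l\le n$, the plane spanned by $e_{m-2n+l}$ and $e_{m-n+l}$ contains a unit vector $x$ with $\langle Ax,x\rangle=b$. These vectors are the columns of an isometry $O_2:\mathbb R^n\to F$ with $O_2^TAO_2=bI$. Define

$$\Phi_1=(b-A_0)^{-1/2}(b-R)^{1/2},\qquad\Phi_2=(I-\Phi_1^T\Phi_1)^{1/2},\qquad\Phi=O_1\Phi_1+O_2\Phi_2.$$

Here $(1-\varepsilon)I\le\Phi_1^T\Phi_1\le I$. So $\Phi$ is a well-defined isometry, and

$$\Phi^TA\Phi=b-\Phi_1^T(b-A_0)\Phi_1=R.$$

We claim that

$$\|A^{-1/2}\Phi y\|^2\le\kappa'\langle M^{-1}y,y\rangle,\qquad y\in\mathbb R^n. \tag{3.2}$$

Normalize $y$ so that $\langle M^{-1}y,y\rangle=1$. Then $\|A_0^{-1/2}y\|^2\le\kappa$ and $\|y\|^2\le\beta$. The matrix $Z=I-(I-R/b)^{1/2}$ commutes with $R$, and $0\le Z\le R/b$. Therefore

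$$\|A_0^{-1/2}Zy\|^2\le\kappa\langle R^{-1}Z^2y,y\rangle\le\kappa\beta^2/b^2\le\kappa\varepsilon^2.$$

Since $A_0^{-1/2}\Phi_1=(I-A_0/b)^{-1/2}A_0^{-1/2}(I-Z)$, the component in $E$ contributes at most $\kappa(1+\varepsilon)^2/(1-\varepsilon)$ to the left side of (3.2). The component in $F$ contributes at most $(\varepsilon/\beta)\|y\|^2\le\varepsilon\kappa$. These two bounds add up to $\kappa'$.

*The matrix $S$.* On the subspace $N=A^{1/2}\Phi\mathbb R^n$ define

$$S_0\xi=A^{-1/2}\Phi Mx-\xi\qquad\text{for }\xi=A^{1/2}\Phi x.$$

Then $\langle S_0\xi,\xi\rangle=\langle Mx,x\rangle-\langle Rx,x\rangle=0$. By (3.2),

$$\|\xi\|^2+\|S_0\xi\|^2=\|A^{-1/2}\Phi Mx\|^2\le\kappa'\langle Rx,x\rangle=\kappa'\|\xi\|^2.$$

Relative to $N\oplus N^\perp$, the map $S_0$ is a block column with entries $S_{11}=-S_{11}^T$ and $S_{21}$. The block row $(S_{11},-S_{21}^T)$ has the same norm. Complete the matrix by Parrott's theorem, and let $S$ be its skew-symmetric part. Then $S$ extends $S_0$, and $1+\|S\|^2\le\kappa'$.

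*The spectrum.* By construction $Q\Phi=\Phi M$. So the eigenvalues of $Q$ are those of $M$ together with those of the compression of $Q$ to $(\operatorname{ran}\Phi)^\perp$. The real parts of the latter are at least the minimum of $\langle Ax,x\rangle$ over unit vectors of that space.

The space is the sum of $E'$ and a subspace of $E\oplus F$, and the two summands are orthogonal and $A$-orthogonal. On $E'$ we have $A\ge a_{n+1}$. If $x=x_E+x_F$ is orthogonal to $\operatorname{ran}\Phi$, then $\Phi_1^TO_1^Tx_E=-\Phi_2O_2^Tx_F$. Hence $(1-\varepsilon)\|x_E\|^2\le\varepsilon\|x_F\|^2$, that is, $\|x_F\|^2\ge(1-\varepsilon)\|x\|^2$. Therefore

$$\langle Ax,x\rangle\ge\frac{(1-\varepsilon)\beta}\varepsilon\|x\|^2\ge\beta\|x\|^2\ge\lambda(M)\|x\|^2.\qquad\square$$

For a continuous function $u$ on the unit circle, let $T(u)=(\hat u(i-j))_{i,j=1}^n$. This is a compression of multiplication by $u$. Hence $T$ preserves order, and

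$$T(u)^2\le T(u^2)\quad(u\text{ real}),\qquad T(u)^{-1}\le T(1/u)\quad(u>0). \tag{3.3}$$

Call $f$ *admissible* if it is analytic near the closed unit disc, has real Taylor coefficients and satisfies $\operatorname{Re}f>0$ on the closed disc. Then $T(f)$ is real and lower triangular, and

$$\lambda(T(f))=f(0),\qquad\operatorname{Re}T(f)=T(\operatorname{Re}f),\qquad\operatorname{Re}T(f)^{-1}=T(\operatorname{Re}(1/f)). \tag{3.4}$$

Thus (3.1) reduces to pointwise lower bounds on $\operatorname{Re}f$ and $\operatorname{Re}(1/f)$, a problem of the type studied by Helson and Szegő (1960). Triangular Toeplitz matrices with a real part of prescribed spectrum were used by Dykema, Fang and Skripka (2014) to obtain unweighted norm bounds.

Put $\ell(z)=|1-z|^2$. The matrix $\Lambda=T(\ell)$ is the Dirichlet second-difference matrix. Its eigenvalues $\mu_k=4\sin^2\frac{\pi k}{2(n+1)}$ satisfy

$$\frac{2k}{n+1}\le\sqrt{\mu_k}\le\frac{\pi k}{n+1}. \tag{3.5}$$

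**Lemma 3.2.** *For $\mu>0$ let*

$$t=\sqrt{\frac\mu{\mu+4}},\qquad\rho=\frac{1-t}{1+t},\qquad p(z)=t\,\frac{1+\rho z}{1-\rho z}.$$

*On the unit circle, $|p|^2\le\operatorname{Re}p=\mu/(\mu+\ell)$ and $|1-p|^2\le\ell/(\mu+\ell)$. Moreover,*

$$\mu(\mu+\Lambda)^{-1}\le T(\operatorname{Re}p),\qquad\Lambda(\mu+\Lambda)^{-1}\le2\,T(1-\operatorname{Re}p). \tag{3.6}$$

**Proof.** On the circle, $|1-\rho z|^2=(1-\rho)^2+\rho\ell$. Also $t(1+\rho)=1-\rho$ and $(1-\rho)^2=\rho\mu$. The scalar assertions follow. The first inequality in (3.6) then follows from (3.3).

The Fourier coefficients $c_j=t\rho^{|j|}$ of $\operatorname{Re}p$ are positive and sum to $1$. By the method of images, the $(i,j)$ entry of $\mu(\mu+\Lambda)^{-1}$ is

$$\sum_{l\in\mathbb Z}\bigl(c_{i-j-2l(n+1)}-c_{i+j-2l(n+1)}\bigr).$$

For fixed $i$, no index of $c$ occurs twice as $j$ and $l$ vary. The symmetric matrix $2T(\operatorname{Re}p)-\mu(\mu+\Lambda)^{-1}$ consists of the same terms up to sign, so its absolute row sums are at most $1$. It is therefore $\le I$, which is the second inequality. □

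**Theorem 3.3.** *If $a_1<r\le a_{\lceil m/3\rceil}/64$, there is a real skew-symmetric $S$ with $\operatorname{gap}(S)\ge r$ and $1+\|S\|^2\le3040\,H(r)$.*

**Proof.** Write $H=H(r)$, and let $n$ be the number of eigenvalues below $r$. Then $1\le n<m/3$, and more than $2n$ eigenvalues are at least $64r$.

Let $P_k$ project onto the first $k$ eigenvectors of $\Lambda$, with $P_0=0$, and put $A_0=\sum_{k\le n}a_k(P_k-P_{k-1})$. Define nonnegative numbers $\alpha_k,\alpha_k'$ by

$$a_j=\sum_{k=1}^j\alpha_k,\qquad\frac1{a_j}=\sum_{k=j}^n\alpha_k',\qquad1\le j\le n.$$

Then $A_0=\sum\alpha_k(I-P_{k-1})$ and $A_0^{-1}=\sum\alpha_k'P_k$. Let $p_k$ be the function of Lemma 3.2 for $\mu=\mu_k$, and set

$$g=4\sum_{k=1}^n\alpha_k(1-p_k),\qquad h=2\sum_{k=1}^n\alpha_k'p_k.$$

Both functions have nonnegative real part on the closed disc, and $|g|\le4r$. We have $I-P_{k-1}\le2\Lambda(\mu_k+\Lambda)^{-1}$ and $P_k\le2\mu_k(\mu_k+\Lambda)^{-1}$. So (3.6) gives

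$$A_0\le T(\operatorname{Re}g),\qquad A_0^{-1}\le T(\operatorname{Re}h). \tag{3.7}$$

Next we bound $|gh|$ at a point of the circle. Put $x=(n+1)\sqrt\ell/2\in[0,n+1]$, and let $q$ be the element of $\{1,\dots,n\}$ nearest to $\lfloor x\rfloor$. Then $x\le2q$, and either $q\le x$ or $q=1$. By Lemma 3.2 and (3.5),

$$|p_k|\le\frac\pi2\,\frac{\min(k,q)}q,\qquad|1-p_k|\le\frac{2q}{\max(k,q)}.$$

The first bound gives $|h|\le\pi G_q/q$. For $i\le n$ we have $1/i\le\frac32\sum_{j=i}^mj^{-2}$, so the second gives

$$|g|\le8q\sum_k\frac{\alpha_k}{\max(k,q)}\le12q\sum_{j=q}^m\frac{a_{\min(j,n)}}{j^2}\le12qV_q(r).$$

Hence $|gh|\le12\pi H\le38H$. We also have $V_n(r)\ge r/(2(n+1))$ and $p_k(0)\le\sqrt{\mu_k}/2$, so

$$h(0)\le\frac{\pi G_n}{n+1}\le\frac{2\pi H}r.$$

Now define

$$\psi=\frac h{38H}+\frac1{2r},\qquad f=g+\frac1\psi.$$

The function $f$ is admissible, and $f(0)\ge1/\psi(0)\ge r$. On the circle, $\operatorname{Re}f\ge\operatorname{Re}g$ and $|g\psi|\le3$. Therefore

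$$\operatorname{Re}\frac1f\ge\frac{\operatorname{Re}(1/\psi)}{|f|^2}=\frac{\operatorname{Re}\psi}{|1+g\psi|^2}\ge\frac{\operatorname{Re}h}{608H}+\frac1{32r}.$$

By (3.4) and (3.7), $M=T(f)$ satisfies (3.1) with $\kappa=608H$ and $\beta=32r$. Apply Lemma 3.1 with $\varepsilon=\frac12$. □

**Remark 3.1.** The cost is not determined by the condition number. If $m\ge2$, $a_1=L^{-2}$ and all other eigenvalues equal $1$, then $H(r)\ge rL^2/4$ for $r\le1$. A gap of order one then needs $\|S\|$ of order at least $L$. The three-dimensional Laplacian has a condition number of the same order and many more slow modes, yet a bounded $S$ suffices for it, as we now show.

## 4. Critical slowing down on the lattice

Let $-A$ be the Laplacian on $\{1,\dots,L\}^d$ with zero boundary values. Thus $m=L^d$ and $\gamma(K)\le\operatorname{tr}A/m=2d$. The eigenvalues are

$$a(p)=\sum_{i=1}^d4\sin^2\frac{\pi p_i}{2(L+1)},\qquad p\in\{1,\dots,L\}^d,$$

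and $4|p|^2\le(L+1)^2a(p)\le\pi^2|p|^2$.

The number of $p$ with $|p|\le R$ is at most the volume of one orthant of the ball of radius $R$, hence at most $(\pi eR^2/(2d))^{d/2}$. On the other hand, the cube of side $\lceil j^{1/d}\rceil$ contains at least $j$ points $p$. Consequently

$$a_j\asymp d\,(j/m)^{2/d},\qquad1\le j\le m, \tag{4.1}$$

where $\asymp$ denotes equality up to absolute constant factors.

**Theorem 4.1.** (i) *If $d=1$, then $\gamma(K)\asymp\min\{1,(1+K^2)^2L^{-2}\}$ for all $L\ge1$ and $K\ge0$.*

(ii) *There are absolute constants $K_0$ and $c>0$ such that $\gamma(K_0)\ge cd$ for all $d\ge3$ and $L\ge1$.*

**Proof.** (i) By (4.1), $G_k\asymp L^2$ for every $k$. For $a_1\le r\le2$ this gives

$$H(r)\asymp L^2V_1(r)\asymp\sum_{j\le L}\min\{1,rL^2/j^2\}\asymp L\sqrt r.$$

Theorem 2.3 with $r=\gamma(K)$ gives the upper bound. For the lower bound, take $r=c\min\{1,(1+K^2)^2L^{-2}\}$ with a small absolute constant $c$. If $r\le a_1$, use $S=0$. Otherwise apply Theorem 3.3.

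(ii) Since $2/d\le2/3$, (4.1) gives

$$G_k\le Cd^{-1}m^{2/d}k^{1-2/d},\qquad V_k(r)\le Cd\,m^{-2/d}k^{2/d-1},$$

with $C$ absolute. So $H(r)\le C^2$ for every $r$. Take $r=a_{\lceil m/3\rceil}/64\asymp d$, and again use $S=0$ or Theorem 3.3. □

In the plane, a constant factor in $\|S\|$ changes the power of $L$ in the gap. We therefore need a symbol that loses no constant. The following one passes from a multiple of $1/h$ at low frequencies to $g$ at high frequencies, for suitable analogues of the functions $g$ and $h$ above.

**Lemma 4.2.** *Fix $\chi\ge2$. For $|z|\le1$ put $s=1-z+1/n$ and $w=|s|+\chi\operatorname{Re}s$. There is a constant $\beta_0=\beta_0(\chi)$ such that, for every large $n$, some admissible $f$ satisfies*

$$\operatorname{Re}f\ge(1-o(1))\,w,\qquad\operatorname{Re}\frac1f\ge(1-o(1))\Bigl(\frac\pi{\log n}\Bigr)^2\frac w{|s|^2},\qquad\operatorname{Re}\frac1f\ge\frac1{\beta_0}.$$

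*The terms $o(1)$ tend to zero as $n\to\infty$, uniformly on the closed disc.*

**Proof.** We have $\operatorname{Re}s>0$ and $1/n\le|s|\le3$. Put

$$X=\frac\pi2(\chi+2),\qquad\tau=X+\log(3\sqrt n),\qquad K_1=\frac{2\tau}\pi,\qquad v=\log(s\sqrt n).$$

Then $K_1\sim(\log n)/\pi$. Also $\nu:=|\operatorname{Re}v|\le\tau-X$, and $\theta:=\operatorname{Im}v=\arg s$ lies in $(-\pi/2,\pi/2)$. Define

$$g=\frac2\pi s(\tau-v),\qquad h=\frac2\pi\,\frac{\tau+v}s,\qquad\phi=\frac{e^v}{1+e^v},\qquad f=\frac2\pi\,s\,\frac{\tau^2-\phi v^2}{\tau+v}.$$

These functions are analytic near the closed disc and real on the real axis. They satisfy

$$\frac fg=1+\frac{(1-\phi)v^2}{\tau^2-v^2},\qquad\frac{fh}{K_1^2}=1-\frac{\phi v^2}{\tau^2}. \tag{4.2}$$

Both $\operatorname{Re}g/|s|$ and $|s|\operatorname{Re}h$ are at least $\frac2\pi(X\cos\theta+\theta\sin\theta)$. Since $\frac2\pi\theta\sin\theta\ge(1-\cos\theta)^2\ge1-2\cos\theta$, we obtain

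$$\operatorname{Re}g\ge w\ge|s|,\qquad\operatorname{Re}h\ge\frac w{|s|^2}\ge\frac1{|s|}. \tag{4.3}$$

*Suppose that $\operatorname{Re}v\ge0$.* Then $|1-\phi|\le e^{-\nu}$. Because $\tau-\nu\ge1$, we also have $|\tau^2-v^2|\ge\tau(\tau-\nu)\ge\tau^2/(1+\nu)$. So (4.2) gives $f=g(1+O(\tau^{-2}))$. Moreover, $|g|\le(K_1+1)|s|\le(K_1+1)\operatorname{Re}g$. Hence

$$\operatorname{Re}f=(1+O(\tau^{-1}))\operatorname{Re}g,\qquad\operatorname{Re}\frac1f=(1+O(\tau^{-1}))\frac{\operatorname{Re}g}{|g|^2}.$$

The first two assertions follow from (4.3) and the bound on $|g|$. The third holds because $|g|^2/\operatorname{Re}g\le|s|\,|X+\log(3/s)|^2$, which is bounded in terms of $\chi$.

*Suppose that $\operatorname{Re}v\le0$.* Then $|\phi|\le e^{-\nu}$, so $K_1^2/f=h(1+O(\tau^{-2}))$. Moreover, $|h|\le(K_1+1)/|s|\le(K_1+1)\operatorname{Re}h$. Hence

$$\operatorname{Re}\frac1f=(1+O(\tau^{-1}))\frac{\operatorname{Re}h}{K_1^2},\qquad\operatorname{Re}f=(1+O(\tau^{-1}))\frac{K_1^2\operatorname{Re}h}{|h|^2}.$$

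The first two assertions follow in the same way. The third holds because $\operatorname{Re}h\ge\sqrt n$ in this case.

In both cases $\operatorname{Re}f>0$ for large $n$, so $f$ is admissible. □

**Theorem 4.3.** *Let $d=2$. For each $\delta\in(0,1)$ there are constants $c,C>0$, depending only on $\delta$, such that for all $L\ge1$ and $K\ge0$,*

$$c\min\{1,L^{-2}e^{(1-\delta)\pi K}\}\le\gamma(K)\le C\min\{1,L^{-2}e^{(1+\delta)\pi K}\}.$$

**Proof.** Put $\omega=4\pi/(L+1)^2$. For $R\ge\sqrt2$, the number of pairs $p$ of positive integers with $|p|\le R$ lies between $\pi(R-\sqrt2)^2/4$ and $\pi R^2/4$. Also $a(p)\le\pi\omega|p|^2/4$, and the ratio of the two sides tends to $1$ as $|p|/L\to0$. Hence for each $\varepsilon>0$ there is $\eta>0$ such that

$$\frac{\omega j}{1+\varepsilon}\le a_j\le\omega(\sqrt j+2)^2,\qquad j\le\eta L^2. \tag{4.4}$$

*Upper bound.* Let $r=\gamma(K)$ and $t=\log(r/\omega)$. Since $r\le4$, it suffices to show that $t\le(1+\delta)\pi K$ whenever $t$ exceeds a constant depending only on $\delta$. We may assume $K\le t$. Below, $o(1)$ refers to $t\to\infty$ and is uniform in $L$ and $K$.

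Apply Proposition 2.2 to an optimal $S$, with $k=\lfloor e^{t/2}\rfloor$. Keep only the terms with

$$te^{t/2}\le j\le e^t/t^2.$$

Because $e^t\le2L^2$, these indices and $k$ are $o(L^2)$. So (4.4) gives

$$G_k\ge(1-o(1))\frac t{2\omega},\qquad a_j\ge(1-o(1))\,\omega j.$$

For the retained indices, $j+2k=(1+o(1))j$ and $G_k/(j+2k)\ge(1-o(1))t^3/(2r)$. The term $\kappa/r\le(1+t^2)/r$ is negligible in comparison. Finally, the sum of $1/j$ over these indices is $(1-o(1))t/2$. Dividing (2.3) by $G_k$, we find

$$\frac{\pi^2}4(1+K^2)\ge(1-o(1))\,G_k\,\frac{\omega t}2\ge(1-o(1))\frac{t^2}4.$$

This proves the upper bound.

*Lower bound.* Choose $\varepsilon\in(0,\frac12]$ so small that

$$(1+2\varepsilon)^3\,\frac{1+3\varepsilon}{1-\varepsilon}\le\frac1{(1-\delta)^2}.$$

Put $\chi=30/\varepsilon$ and $\beta=2\beta_0(\chi)$. Decrease $\eta$ in (4.4) so that $\eta\le\min\{1/4,\varepsilon/\beta\}$. Let $n_0\le n\le\eta L^2$, where $n_0$ is large and depends only on $\delta$.

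We apply Lemma 3.1 to $\tilde A=\pi A/(n\omega)$. By (4.4), its eigenvalues satisfy

$$\frac{\pi j}{(1+\varepsilon)n}\le\tilde a_j\le(1+\varepsilon)\frac{\pi j}n+\frac{8\pi}{\varepsilon n},\qquad j\le n. \tag{4.5}$$

The spectrum of $A$ is symmetric about $4$. So at least $L^2/2\ge2n$ eigenvalues of $\tilde A$ are at least $(L+1)^2/n\ge\beta/\varepsilon$.

Let $y(z)=|1-z|$, and let $y_1\le\dots\le y_n$ be the eigenvalues of $T(y)$. We claim that

$$2\sin\frac{\pi(j-1)}{2n}\le y_j\le\frac{\pi j}n. \tag{4.6}$$

The upper bound follows from $T(y)^2\le\Lambda$ and (3.5). For the lower bound, the operator on $\ell^2(\mathbb Z)$ with symbol $y^2$ dominates $\Lambda'\oplus0$, where $\Lambda'$ is the graph Laplacian of the path $\{1,\dots,n\}$. The square root is operator monotone, so $T(y)\ge(\Lambda')^{1/2}$. The eigenvalues of $(\Lambda')^{1/2}$ are the left sides of (4.6).

For $0\le\theta\le\pi$ we have $\theta\le2\sin(\theta/2)+4\sin^2(\theta/2)$. Thus $\pi(j-1)/n\le y_j+y_j^2$. Combining this with (4.5) and (4.6) gives

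$$\frac{y_j+\varepsilon/n}{1+2\varepsilon}\le\tilde a_j\le(1+\varepsilon)\Bigl(y_j+y_j^2+\frac\chi n\Bigr).$$

Let $A_0$ have the eigenvectors of $T(y)$, with $y_j$ replaced by $\tilde a_j$. By (3.3),

$$A_0\le(1+\varepsilon)\,T\Bigl(y+y^2+\frac\chi n\Bigr),\qquad A_0^{-1}\le(1+2\varepsilon)\,T\Bigl(\frac1{y+\varepsilon/n}\Bigr).$$

In the notation of Lemma 4.2, we have $\operatorname{Re}s=y^2/2+1/n$ and $y\le|s|\le y+1/n$ on the circle. Since $\chi\ge2$ and $\chi\varepsilon\ge1$,

$$w\ge y+y^2+\frac\chi n,\qquad\frac w{|s|^2}\ge\frac{y+\chi/n}{(y+1/n)^2}\ge\frac1{y+\varepsilon/n}.$$

Take $f$ from Lemma 4.2 and put $M=(1+2\varepsilon)T(f)$. If $n_0$ is large enough, then (3.1) holds with our $\beta$ and with

$$\kappa=(1+2\varepsilon)^3\Bigl(\frac{\log n}\pi\Bigr)^2.$$

Moreover, $\lambda(M)=(1+2\varepsilon)f(0)\ge1$ and $\tilde a_{n+1}\ge\tilde a_n\ge1$. Lemma 3.1 provides an $S$ whose gap for $\tilde A$ is at least $1$. Scaling back to $A$, we have

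$$\operatorname{gap}(S)\ge\frac{n\omega}\pi\ge\frac n{L^2},\qquad\|S\|\le\frac{\log n}{(1-\delta)\pi}.$$

Now take $n=\lfloor\min\{\eta L^2,e^{(1-\delta)\pi K}\}\rfloor$. If $n\ge n_0$, the last display proves the lower bound. If $n<n_0$, the bound follows from $\gamma(K)\ge a_1\ge2L^{-2}$. □

**Remark 4.1.** For fixed $\alpha\ge0$, Theorem 4.3 gives

$$\gamma(\alpha\log L)=L^{-(2-\pi\alpha)_++o(1)}\qquad\text{as }L\to\infty.$$

The best dynamic exponent of the gap thus falls linearly from its reversible value $2$ and reaches $0$ at $\alpha=2/\pi$. For $\alpha>2/\pi$ the best gap is bounded away from zero.
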